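# A mass point at zero that does not vanish: GCV for periodic splines with an estimated filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a periodic smoothing spline with equally spaced data and normal errors, the mass that the GCV estimate $\hat\lambda$ puts at 0 is known to vanish in large samples. We ask what happens when GCV also chooses the $k$ free coefficients of a symmetric filter of fixed length, as in blur identification. For splines of order at least 2 and unrestricted coefficients, the probability that the global minimum has $\hat\lambda=0$ tends to $P(1/\Gamma_1+\dots+1/\Gamma_k>1)$, where the $\Gamma_i$ are the points of a unit Poisson process. For one coefficient the limit is $1-1/e$. On periodic grids of dimension at most 4, with or without linear inequality constraints on the coefficients, we find the limiting probability that the fit has only a bounded number of residual degrees of freedom. For unrestricted coefficients, charging $c$ degrees of freedom for the filter makes this limit zero if and only if $c\ge 2k$.

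*Keywords:* Smoothing spline; GCV; Blur identification; Periodogram; Poisson process

## 1. Introduction

Suppose that a periodic function $f$ on $[0,1]^d$ is observed through a filter at the $n=N^d$ points of a grid:

$$y_j=\sum_l h^0_l\,f\Big(\frac{j-l}{N}\Big)+\varepsilon_j,\qquad j\in\{1,\dots,N\}^d, \tag{1}$$

where the $\varepsilon_j$ are independent $N(0,\sigma^2)$ with $\sigma^2>0$ unknown. A filter is a real array $h=(h_l)$, $l\in\{-q,\dots,q\}^d$, $q\geq1$, with $h_{-l}=h_l$ and $\sum h_l=1$. It has $k=((2q+1)^d-1)/2$ free coefficients. We assume that $h^0\in\mathcal H$, a closed convex polyhedron of filters of full dimension $k$. For example, $\mathcal H$ may consist of all filters (the *unrestricted* case) or of all nonnegative ones.

Given $h\in\mathcal H$ and $\lambda>0$, the spline estimate minimizes

$$\frac1n\sum_j\Big(y_j-\sum_l h_l f\Big(\frac{j-l}N\Big)\Big)^2+\lambda\|f\|_m^2,\qquad \|f\|_m^2=\sum_{\nu\in\mathbb Z^d}|2\pi\nu|^{2m}|f_\nu|^2, \tag{2}$$

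where the $f_\nu$ are Fourier coefficients. Throughout, $d\le4$, $m\ge2$ is an integer with $2m>d$, and $q,\mathcal H,h^0,\sigma$ are fixed as $N\to\infty$. Let $A=A(\lambda,h)$ map $y$ to the fitted values. For a fixed $c\ge0$ put

$$V_c(\lambda,h)=\frac{n\,\|(I-A)y\|^2}{[\operatorname{tr}(I-A)-c]_+^2}, \tag{3}$$

with value $\infty$ if the denominator is 0. Then $V=V_0$ is the GCV function. The constant $c$ is a charge for estimating $h$, of the kind that Friedman (1991) uses for estimated knots.

When $d=1$ and $h$ is held at the identity filter, (2) gives the usual periodic smoothing spline. GCV then occasionally interpolates in small samples (Thompson et al., 1989), and Wahba (1990) conjectured that $\hat\lambda$ has a mass point at 0 which shrinks with $n$. Wahba and Wang (1995) showed that this mass tends to 0, and derived an exponential rate from a normal approximation. Positive results on GCV include those of Li (1986) for splines and ridge regression, Gu and Ma (2005) for mixed-effect models, and Jahn and Kirilin (2025) for ill-posed equations with a known operator.

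For an unknown blur, Reeves and Mersereau (1992) proposed minimizing $V$ jointly over $\lambda$ and the blur parameters, and Nguyen et al. (2001) gave fast algorithms for doing so. We know of no result on the mass point in this joint problem. Since an exponentially small probability leaves much room, one might expect a few extra parameters to be harmless. The purpose of this note is to show that a single one can raise the limiting mass to $1-1/e$. The failure is caused by the minimization, and so differs from the pointwise inconsistency of GCV found for gradient descent by Patil et al. (2024).

The mechanism is as follows. The smallest of the roughly $n/2$ periodogram ordinates is about $2\sigma^2\Gamma_1/n$, with $\Gamma_1$ standard exponential. Suppose a filter removes that frequency and no other. As $\lambda\to0$ the residual reduces to one sine and cosine pair, and $V$ tends to about $\sigma^2\Gamma_1$. A sensible fit has $V\approx\sigma^2$, so it loses when $\Gamma_1<1$. The main work is to identify everything else that can compete, and to locate the minimum exactly.

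In Section 2 we obtain the limiting distribution of $\inf V_c$, the limiting probability of near interpolation, and the smallest charge that prevents it. In Section 3 we prove, for $d=1$ and either one coefficient or unrestricted coefficients, that the minimum responsible lies exactly at $\lambda=0$. Section 4 gives numerical values.

## 2. The probability of collapse

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, and let $\langle\cdot\rangle$ denote the average over $\mathbb T$. Let $\Omega_n\subset\mathbb T$ be the set of nonzero Fourier frequencies $2\pi\nu/N$. Put

$$z_\omega=n^{-1/2}\sum_j y_je^{-\mathrm i j\cdot\omega},\qquad Y_\omega=|z_\omega|^2,\qquad \kappa(\omega)=\sum_{l\in\mathbb Z^d}|\omega+2\pi l|^{-2m}.$$

The function $\kappa$ is bounded away from 0 and is continuous except at the origin.

We identify $h$ with its transfer function $H(\omega)=\sum h_l\cos(l\cdot\omega)$. These functions span a space $\mathcal L$ of dimension $k+1$, on which we fix a norm. The pair $(\lambda,h)$ is equivalent to the single parameter

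$$G=H/(\lambda N^{2m})^{1/2}.$$

The closure of the set of such $G$ is a polyhedral cone $\mathcal C\subset\mathcal L$. The parameter values are the points of $\mathcal C$ with $G(0)>0$, and they include all its interior points. Minimizing (2) one frequency at a time shows that $I-A$ annihilates constants and has eigenvalue

$$a(\omega)=\frac1{1+\kappa(\omega)G(\omega)^2}$$

at $\omega\in\Omega_n$. Hence, with sums over $\Omega_n$,

$$V_c(G)=\frac{n\sum a(\omega)^2Y_\omega}{[\sum a(\omega)-c]_+^2}. \tag{4}$$

We treat two models for $f$ together.

*Case F.* The function $f$ is fixed and $\|f\|_m<\infty$. Put $G_0=0$.

*Case B.* The function $f$ is drawn, independently of the errors, from the usual stationary Gaussian prior for (2). Thus $E|f_\nu|^2=\sigma^2/(n\lambda_0|2\pi\nu|^{2m})$ for $\nu\neq0$. We take $\lambda_0=s_0N^{-2m}$ with $s_0>0$ fixed, so that the signal is visible across the spectrum. Put $G_0=H^0/s_0^{1/2}$.

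In both cases the $z_\omega$ are normal, are independent apart from the relation $z_{-\omega}=\bar z_\omega$, and have variance

$$S(\omega)=\sigma^2(1+\kappa(\omega)G_0(\omega)^2).$$

Their means $\mu_\omega$ are 0 in Case B. In Case F the Cauchy–Schwarz inequality gives

$$\sum|\mu_\omega|^2/\kappa(\omega)=O(N^{d-2m})\to0. \tag{5}$$

Let $v=1/\langle1/S\rangle$. This is Kolmogorov's interpolation variance for the spectrum $S$, and it equals $\sigma^2$ in Case F.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Independently, let $U_1,U_2,\dots$ be independent points of $\mathbb T$ with density $v/S$ relative to the uniform distribution. Call a finite set $J$ of indices *removable* if some $H\in\mathcal H$ vanishes at all $U_i$, $i\in J$. Define $M_c(\emptyset)=0$ and

$$M_c(J)=\sup_{b\in(0,1]^J}\frac{[\sum_{J}b_i-c/2]_+^2}{\sum_J b_i^2\Gamma_i},\qquad M_c=\sup_{J\text{ removable}}M_c(J),\qquad p_c=P(M_c>1). \tag{6}$$

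By Cauchy–Schwarz, $M_0(J)=\sum_J1/\Gamma_i$.

The infimum of $V_c$ over $\lambda>0$ need not be attained. In this section $(\hat\lambda,\hat h)$ is any measurable choice at which $V_c\le\inf V_c+o(1)$. At that choice put $\hat\sigma^2=\|(I-A)y\|^2/\operatorname{tr}(I-A)$. We say that the fit *collapses* if $\operatorname{tr}(I-A)\le2k+1$.

**Theorem 1.** *Under the assumptions of Section 1, in Case F or Case B:*

(a) *$v/\inf V_c$ converges in distribution to $\max(1,M_c)$.*

(b) *The probability of collapse tends to $p_c$. On the event of collapse, $\hat\sigma^2=O_p(1/n)$.*

(c) *Off that event, the following limits hold in probability. In both cases $\hat\sigma^2\to\sigma^2$. In Case F, $\hat\lambda N^{2m}\to\infty$ and $n^{-1}\operatorname{tr}A\to0$. In Case B, $\hat h\to h^0$ and $\hat\lambda/\lambda_0\to1$.*

The first three lemmas concern the space $\mathcal L$, and the next two concern the data.

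**Lemma 1.** *With probability one the following holds for every finite $J$. If a nonzero $G\in\mathcal C$ vanishes at $U_i$, $i\in J$, then $|J|\le k$, the evaluations at these points are linearly independent on $\mathcal L$, and some interior point of $\mathcal C$ vanishes at them. In particular $J$ is removable. Also $P(M_c=1)=0$.*

**Proof.** A nonzero analytic function has a null zero set. By induction, evaluation at $U_i$, $i\in J$, almost surely has maximal rank on any given subspace of $\mathcal L$. Apply this to the spans of the finitely many faces of $\mathcal C$.

Let $F$ be the face that has $G$ in its relative interior. Evaluation on $\operatorname{span}F$ is not injective, so it is onto $\mathbb R^J$ and $|J|\le k$. Take $G_1$ interior to $\mathcal C$, and $G_2\in\operatorname{span}F$ agreeing with $G_1$ at these points. For small $\eta>0$ we have $G-\eta G_2\in F$. Then $G-\eta G_2+\eta G_1$ is the required interior point.

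For disjoint $J,J'$, Cauchy–Schwarz gives $M_c(J\cup J')\le M_c(J)+\sum_{J'}1/\Gamma_i$. Subsets of removable sets are removable, and a maximizing sequence in (6) has a subsequence $J\cup J'_r$ with $J$ fixed and $\inf J_r'\to\infty$. So the supremum over $J$ is attained. Each $M_c(J)$ is homogeneous of degree $-1$ in a random vector that has a density, and hence has no atom at 1. □

We also need to know that removing some Fourier frequencies does not force the removal of others. Call a point of $\mathbb T$ rational if it lies in $2\pi\mathbb Q^d$.

**Lemma 2.** *There is a closed null set $\mathcal N\subset\mathbb T^k$ with the following property. If $\omega_0,\dots,\omega_k$ are rational, $(\omega_1,\dots,\omega_k)\notin\mathcal N$, and $\omega_0\ne\pm\omega_i$ for $i\ge1$, then the evaluations at $\omega_0,\dots,\omega_k$ are linearly independent on $\mathcal L$.*

**Proof.** Let $\phi(\omega)$ denote evaluation at $\omega$, and let $\Delta=\det(\phi(\omega_0),\dots,\phi(\omega_k))$. For $d=1$, $\Delta$ is a multiple of the Vandermonde determinant of the $\cos\omega_i$, and the claim follows.

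Let $d\ge2$. We use a theorem of Laurent (1984) on roots of unity: the rational zeros of a trigonometric polynomial lie in finitely many cosets of closed connected subgroups, on each of which it vanishes identically. Apply this to $\Delta$. The projection of each coset to $(\omega_1,\dots,\omega_k)$ is either closed and null or all of $\mathbb T^k$. Let $\mathcal N$ be the union of the null projections. Through any point of any other coset passes a graph

$$\omega_0=\alpha+B_1\omega_1+\dots+B_k\omega_k,\qquad \omega_i\in\mathbb R^d, \tag{7}$$

with real matrices $B_i$, on which $\Delta\equiv0$. It suffices to show that $\omega_0=\pm\omega_i$ in $\mathbb T$ on this graph, for some $i$.

Choose $G^*\in\mathcal L$ close to $\sum_{r=1}^d(1-\cos\omega^{(r)})-1/2$. Its zero set in $[-\pi,\pi]^d$ is then a connected analytic hypersurface $X$ bounding a strictly convex body. We may take $G^*$ to have all coefficients nonzero and to be irreducible as a Laurent polynomial. This follows from Bertini's theorem: on a smooth irreducible complex variety, a base point free linear system with image of dimension at least 2 has a smooth irreducible general member (Jouanolou, 1983, Theorem 6.3). Here the variety is $(\mathbb C\setminus\{0\})^d$ and the image has dimension $d$.

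The set $X$ is Zariski dense in the complex zero set of $G^*$. So any $G\in\mathcal L$ that vanishes on $X$ is divisible by $G^*$, and comparison of degrees makes it a constant multiple of $G^*$. Thus $\phi(X)$ spans a space of dimension $k$. By analyticity, $\phi(\omega_1),\dots,\phi(\omega_k)$ are independent on a dense subset of $X^k$. There $\Delta=0$ implies $G^*(\omega_0)=0$. By continuity and connectedness, $B_1X+\dots+B_kX$ lies in a translate of $X$.

If some $B_i$ were singular and nonzero, then $B_iX$ would contain a segment. If two were invertible, the sum would have interior points. Neither is possible. Hence at most one of the matrices, say $B_1$, is nonzero.

Now $\phi(\omega_0)$ and $\phi(\omega_1)$ must be dependent, since otherwise $\omega_2,\dots,\omega_k$ could be chosen to make $\Delta\neq0$. They agree on constants, so they are equal. The values $\cos\omega^{(r)}$ and $\cos(\omega^{(r)}\pm\omega^{(s)})$, $r\neq s$, determine $\omega$ up to sign. So $\omega_0=\pm\omega_1$. □

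**Lemma 3.** *The function $1/\kappa$ is not a trigonometric polynomial.*

**Proof.** The difference $\kappa-|\omega|^{-2m}$ is analytic near 0. If $d=1$, then $\kappa$ is a polynomial in $1/x$, where $x=4\sin^2(\omega/2)$. Its reciprocal could be a polynomial in $x$ only if $\kappa=x^{-m}$. But $x^{-m}-\omega^{-2m}$ is unbounded for $m\ge2$.

If $d\ge2$, choose $u\in\mathbb C^d$ with $\sum u_r^2=0$ whose real part has rationally independent coordinates. The analytic continuation of $1/\kappa$ vanishes at $\zeta u$ for small $\zeta$. The functions $e^{\mathrm i\zeta\,l\cdot u}$, $l\in\mathbb Z^d$, are linearly independent, so no nonzero trigonometric polynomial does this. □

Order the pairs $\{\omega,-\omega\}\subset\Omega_n$ with $\omega\ne-\omega$ by increasing $Y_\omega$. Let $U_{n,i}$ be a member of the $i$th pair, chosen by a fair coin, and put $\Gamma_{n,i}=nY_{U_{n,i}}/(2v)$. Part (i) below is the elementary Gaussian counterpart, for small ordinates, of the Poisson limit for large ones (see Davis and Mikosch, 1999).

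**Lemma 4.** *Let $D=2k+6$. The data for all $n$ and the sequence $(\Gamma_i,U_i)$ can be placed on one probability space so that, almost surely:*

(i) *$(\Gamma_{n,i},U_{n,i})\to(\Gamma_i,U_i)$ for each $i$, and $nY_\omega\to\infty$ at the frequencies with $\omega=-\omega$.*

(ii) *$n^{-1}\sum\psi(\omega)Y_\omega\to\langle\psi S\rangle$ for every continuous $\psi$ that vanishes near 0.*

(iii) *For all large $n$, every set $E=\{\omega\in\Omega_n:\kappa G^2\le t^2\}$, with $G\in\mathcal L$, $t\geq0$ and $r=|E|\ge1$, satisfies $\sum_EY_\omega\ge e^{-1}\sigma^2r\,n^{-D/r}$.*

(iv) *$\limsup_n(\inf V_c)\le v$.*

**Proof.** By Skorokhod's representation theorem it is enough to prove the first part of (i) in distribution and the rest in probability. In (ii), countably many $\psi$ suffice.

If $\omega\ne-\omega$, then $P(nY_\omega/(2v)\le x)\le2vx/(nS(\omega))$. By (5) this is an asymptotic equality, uniformly for $\omega$ away from 0. The pairs are independent, so the Poisson limit theorem gives the first part of (i). At the boundedly many remaining frequencies, $P(nY_\omega\le x)=O(n^{-1/2})$. Part (ii) follows from (5) and Chebyshev's inequality.

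A set $E$ in (iii) is determined by the signs of fewer than $2n$ linear forms in $(G,t)$. So there are $O(n^{k+2})$ such sets. Each is symmetric, so $\sum_EY_\omega$ is the squared length of an $r$-dimensional normal vector with density at most $(2\pi\sigma^2)^{-r/2}$. A ball of radius $R$ has volume at most $(2\pi eR^2/r)^{r/2}$. The inequality in (iii) therefore fails for a given $E$ with probability at most $n^{-D/2}=n^{-k-3}$.

For (iv) in Case B, take $G=G_0$. Then $a=\sigma^2/S$, and $V_c\to v$ by Chebyshev's inequality. In Case F take $h=h^0$ and $\lambda=N^{-m}$. Then $n^{-1}\operatorname{tr}(I-A)\to1$ and $\|(I-A)y\|\le\|\varepsilon\|+(n\lambda)^{1/2}\|f\|_m$. □

We work on this space from now on and discard null sets. For a sequence $G_n$, let $\pi_n$ be the probability distribution on $\Omega_n$ proportional to $a$. Then $V(G_n)=n\sum\pi_n(\omega)^2Y_\omega$. The next lemma says that, if $V$ is bounded, $\pi_n$ can concentrate only at the smallest ordinates.

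**Lemma 5.** *Suppose $V(G_n)\le C$. If $E_n\subset\Omega_n$ has at most $\delta n$ elements and contains none of $\pm U_{n,1},\dots,\pm U_{n,L}$, then*

$$\limsup\pi_n(E_n)\le C'(\delta^{1/2}+\Gamma_L^{-1/2}),$$

*where $C'$ does not depend on $\delta$ or $L$.*

**Proof.** Let $\pi_{(r)}$ be the $r$th largest mass of $\pi_n$. The set $\{\pi_n\ge\pi_{(r)}\}$ has the form in (iii) and has at least $r$ elements. Since $rn^{-D/r}$ increases with $r$,

$$\pi_{(r)}\le(eC/\sigma^2)^{1/2}(nr)^{-1/2}n^{D/(2r)}. \tag{8}$$

The sum of (8) over $2D<r\le\log n$ is $O(n^{-1/4}\log n)$. The sum over $\log n<r\le\delta n$ is $O(\delta^{1/2})$. This accounts for all but the $2D$ largest masses in $E_n$. By (i), for large $n$ every $\omega\in E_n$ has $nY_\omega\ge2v\Gamma_{n,L}$. So each of those masses is at most $(C/(2v\Gamma_{n,L}))^{1/2}$. □

**Proof of Theorem 1.** *Step 1: the value $M_c$ can be reached.* Fix a nonempty removable $J$ and $b\in(0,1]^J$. Let $K_n$ be the subspace of $\mathcal L$ vanishing at $U_{n,i}$, $i\in J$. By Lemma 1 and (i), for large $n$ these evaluations are independent and $K_n$ meets the interior of $\mathcal C$.

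Enlarge $J$ to a set of $k$ indices. The corresponding tuple of the $U_i$ is almost surely outside $\mathcal N$, and so, for large $n$, is the tuple of the $U_{n,i}$. By Lemma 2, $K_n$ has no common zero in $\Omega_n$ other than $\pm U_{n,i}$, $i\in J$. We can therefore choose $G'\in K_n$, interior to $\mathcal C$, with no other zero in $\Omega_n$.

Choose $G''\in\mathcal L$ with $1/(1+\kappa G''^2)=b_i$ at $U_{n,i}$. With $n$ fixed, $tG'+G''$ is interior to $\mathcal C$ for large $t$. As $t\to\infty$, the eigenvalue $a$ stays at $b_i$ at $\pm U_{n,i}$ and tends to 0 elsewhere. So $v/V_c$ tends to $[\sum b_i-c/2]_+^2/\sum b_i^2\Gamma_{n,i}$. Together with (iv), this gives

$$\liminf_n\,(v/\inf V_c)\ge\max(1,M_c). \tag{9}$$

Now let $G_n$ be any *nearly minimizing* sequence, meaning that $V_c(G_n)-\inf V_c\to0$. Then $V(G_n)\le V_c(G_n)$ is eventually bounded, and Lemma 5 applies. Put

$$\rho_n=\frac1{1+\|G_n\|^2},\qquad \bar G_n=\rho_n^{1/2}G_n,\qquad w_n=\frac{a}{\rho_n}=\frac1{\rho_n+\kappa\bar G_n^2}.$$

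Every subsequence has a further subsequence on which $(\rho_n,\bar G_n)\to(\rho,\bar G)$, with $\bar G\in\mathcal C$ and $\rho+\|\bar G\|^2=1$. Write $w=1/(\rho+\kappa\bar G^2)$. Call the limit *singular* if $\rho=0$ and $\bar G$ has a zero other than the origin, and *regular* otherwise.

*Step 2: regular limits.* Here $w_n\to w$ locally uniformly on $\mathbb T\setminus\{0\}$. No $U_i$ is 0, so Lemma 5 gives

$$\lim_{\eta\to0}\limsup_n\pi_n(|\omega|\le\eta)=0.$$

It follows that $n^{-1}\sum w_n\to\langle w\rangle<\infty$. By (ii) and Cauchy–Schwarz,

$$\liminf V_c(G_n)\ge\frac{\langle w^2S\rangle}{\langle w\rangle^2}\ge\frac1{\langle1/S\rangle}=v. \tag{10}$$

Equality in the second inequality requires $\rho+\kappa\bar G^2=t(1+\kappa G_0^2)$ for some $t>0$. That is, $(t-\rho)/\kappa=\bar G^2-tG_0^2$. Lemma 3 forces $\rho=t>0$ and $\bar G^2=\rho G_0^2$. Since $\bar G(0)\ge0$, and either $G_0=0$ or $G_0(0)>0$, we get $\bar G=\rho^{1/2}G_0$. Thus equality implies $G_n\to G_0$.

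*Step 3: singular limits.* Let $\bar G(\omega^*)=0$ with $\omega^*\ne0$. Either $\nabla\bar G(\omega^*)\ne0$, or $|\bar G(\omega)|=O(|\omega-\omega^*|^2)$. Because $d\le4$, in both cases $\bar G^{-2}$ is not integrable near $\omega^*$. Hence $n^{-1}\sum w_n\to\infty$.

Outside any neighborhood $O$ of the zero set of $\bar G$, the $w_n$ are uniformly bounded for large $n$. So $\pi_n(O)\to1$. Let $J=\{i:\bar G(U_i)=0\}$. By Lemma 1, $|J|\le k$ and $J$ is removable. Given $\delta$ and $L$, we can take $O$ closed, of normalized measure less than $\delta$, and containing no $\pm U_i$ with $i\le L$, $i\notin J$. Apply Lemma 5, and then let $\delta\to0$ and $L\to\infty$. This yields

$$\pi_n(\{\pm U_{n,i}:i\in J\})\to1. \tag{11}$$

Put $b_i=a(U_{n,i})\in(0,1]$. By (11), $\operatorname{tr}(I-A)=(2+o(1))\sum_Jb_i\le2k+o(1)$, so the fit collapses. Keeping only these frequencies in the numerator of (4), we obtain

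$$\Big(\frac v{V_c(G_n)}\Big)^{1/2}\le\frac{[(1+o(1))\sum_J b_i-c/2]_+}{(\sum_J b_i^2\Gamma_{n,i})^{1/2}}\le M_c(J)^{1/2}+o(1). \tag{12}$$

*Step 4: conclusion.* By (9), (10) and (12), $v/\inf V_c\to\max(1,M_c)$ almost surely. This proves (a).

If $M_c>1$, then (10) excludes regular limits, and the fit collapses for all large $n$. If $M_c<1$, then (12) excludes singular limits and equality holds in (10). In that case $G_n\to G_0$ and $n^{-1}\operatorname{tr}(I-A)\to\langle\sigma^2/S\rangle=\sigma^2/v>0$.

Parts (b) and (c) now follow from $P(M_c=1)=0$ and the identities $\hat\sigma^2=V\operatorname{tr}(I-A)/n$, $H=G/G(0)$ and $\lambda N^{2m}=G(0)^{-2}$. □

**Corollary.** *Let $k^*\le k$ be the largest $j\geq0$ such that $\{1,\dots,j\}$ is removable with positive probability. Then $p_c=0$ if and only if $c\ge2k^*$. In Case B this is also necessary and sufficient for $(\hat\lambda/\lambda_0,\hat h)\to(1,h^0)$ in probability. If $\mathcal H$ is unrestricted, then $k^*=k$ and*

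$$p_0=P\Big(\frac1{\Gamma_1}+\dots+\frac1{\Gamma_k}>1\Big). \tag{13}$$

**Proof.** Almost surely every removable set has at most $k^*$ elements, so $M_c=0$ if $c\ge2k^*$. Let $c<2k^*$. With positive probability $\{1,\dots,k^*\}$ is removable and $\sum_{i\le k^*}\Gamma_i<(k^*-c/2)^2$. Taking all $b_i=1$ then gives $M_c>1$. The claim about Case B follows because $\|G_n\|\to\infty$ at a singular limit.

Finally, any $k$ points are zeros of some nonzero $G\in\mathcal L$ with $G(0)\ge0$. In the unrestricted case this $G$ lies in $\mathcal C$. By Lemma 1 every set of $k$ indices is then removable, and (13) follows. □

## 3. The mass point at zero

We now take $d=1$ and $c=0$. Define $V(0,h)$ and $A(0,h)$ as limits as $\lambda\downarrow0$ with $h$ fixed. This does not change $\inf V$.

**Theorem 2.** *Let $d=1$, in Case F or Case B, and suppose that $k=1$ or that $\mathcal H$ is unrestricted. Consider the event that $V$ attains its minimum over $[0,\infty)\times\mathcal H$, and that every minimizer has $\hat\lambda=0$ and $A(0,\hat h)=I$. Its probability tends to $p_0$. So does the probability that some minimizer has $\hat\lambda=0$.*

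**Proof.** A point with $\lambda=0$ can be approximated, at the same $h$, by points with $\lambda>0$ and $G(0)$ arbitrarily large. If $M_0<1$, every nearly minimizing sequence tends to $G_0$. So for large $n$ no minimizer has $\lambda=0$. It remains to consider the event $M_0>1$.

*Step 1: localization.* Under either hypothesis there is a unique maximizing set $J$ in (6), and it has $k$ elements. Write $u_1,\dots,u_k\in(0,\pi)$ for the frequencies $|U_{n,i}|$, $i\in J$. For any nearly minimizing sequence, the limits are singular and (12) is an asymptotic equality with this $J$. Equality in Cauchy–Schwarz shows that each $\pi_n(u_i)$ has a positive limit. Also $\bar G$ is proportional to $\prod_J(\cos\omega-\cos U_i)$, and it is interior to $\mathcal C$ by Lemma 1.

Nearby filters therefore belong to $\mathcal H$. Their transfer functions and eigenvalues $a(\omega)$ are proportional, respectively, to

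$$P_x(\omega)=\prod_{i=1}^k\{\cos\omega-\cos(u_i+2\pi x_i/n)\},\qquad w_\omega=\frac1{t+n^2\kappa(\omega)P_x(\omega)^2},$$

where $t=\lambda n^{2m+2}P_x(0)^2$. Along a nearly minimizing sequence $x=o(n)$, and for some constants $\gamma_i>0$,

$$\frac{\pi_n(u_i+2\pi/n)}{\pi_n(u_i)}=(1+o(1))\frac{t+\gamma_ix_i^2}{t+\gamma_i(1-x_i)^2}.$$

The left side tends to 0 by (11). Hence $(x,t)\to0$. For large $n$ it is thus enough to minimize over any fixed neighborhood of 0 in the half space $t\ge0$.

*Step 2: the other frequencies.* Let $\sum'$ omit $\pm u_1,\dots,\pm u_k$, and put

$$T=\sum{}'w_\omega,\qquad W=\sum{}'(w_\omega/T)^2Y_\omega,\qquad e_i=T/w_{u_i}.$$

When all $e_i>0$,

$$\frac Vn=\frac{W+2\sum_iY_{u_i}/e_i^2}{(1+2\sum_i1/e_i)^2}. \tag{14}$$

Let $r_\omega\ge1$ be the number of grid steps from $\omega$ to the nearest $\pm u_i$. On the box $|x_i|\le1/2$, $0\le t\le1$, we have $n|P_x(\omega)|\ge\text{const}\cdot r_\omega$. The first and second derivatives of $\log|P_x(\omega)|$ in $x$ are bounded there. So $w_\omega$ and its derivatives up to order two are $O(1/(\kappa(\omega)r_\omega^2))$. Moreover $w_\omega$ is bounded away from 0 when $r_\omega=1$. Thus $T$ is bounded away from 0 and bounded in $C^2$, uniformly in large $n$.

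We claim that, on this box,

$$\|W\|_{C^2}=O_p(1),\qquad 1/W(0)=O_p(1),\qquad 1/|\partial_{x_i}W(0)|=O_p(1). \tag{15}$$

Since $J$ is almost surely finite, it is enough to prove this for each fixed set of $k$ indices, contained in $\{1,\dots,L\}$ say. Condition on $(\Gamma_{n,i},U_{n,i})_{i\le L}$. The ordinates of the other pairs are then independent. Each is conditioned to exceed $2v\Gamma_{n,L}/n$, an event of probability $1-O(\Gamma_{n,L}/n)$. So they have bounded densities and, by (5), means that are $O(\kappa(\omega))$. The ordinate at $\omega=\pi$, if present, is unaffected. This gives the first two bounds.

For the third, note that $\partial_{x_i}W(0)$ is linear in the ordinates. At $(x,t)=0$ and $\omega=u_i\pm2\pi/n$ we have $\partial_{x_i}\log w_\omega=\pm2+o(1)$. Whatever the value of $\partial_{x_i}\log T$, one of these two ordinates therefore has a coefficient bounded away from 0. By (i), with probability tending to one neither belongs to the $L$ conditioned pairs. So $\partial_{x_i}W(0)$ has a bounded conditional density, and (15) follows.

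*Step 3: trading $\lambda$ for a shift of the zeros.* Write $1/w_{u_i}=t+\beta_i(x)x_i^2$. Each $\beta_i$ is bounded away from 0 and bounded in $C^2$. The variables

$$\tau=Tt,\qquad \xi_i=(T\beta_i)^{1/2}x_i$$

are therefore coordinates on a neighborhood of 0 whose size does not depend on $n$. In these coordinates $e_i=\tau+\xi_i^2$.

By (15), outside an event of arbitrarily small probability we can choose constants $K$ and $\eta<1/(4K^4)$ such that $W(0)\geq 1/K$ and

$$|\partial_\tau W|\le K,\qquad|\partial_{\xi_i}W|\ge1/K,\qquad W\le2W(0)$$

on the convex set $\mathcal R=\{\tau\ge0,\ \max_i e_i\le\eta\}$.

Take a point of $\mathcal R$ with $\tau>0$. Replace $\tau$ by 0 and each $\xi_i$ by $\pm e_i^{1/2}$, with the sign opposite to that of $\partial_{\xi_i}W$. No $e_i$ changes, and the change in $W$ is at most

$$K\tau-K^{-1}\sum_i(e_i^{1/2}-|\xi_i|)\le K\tau-\frac{\tau}{2K\eta^{1/2}}<0.$$

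By (14), $V$ strictly decreases. So no minimizer has $\lambda>0$.

*Step 4: the minimum is attained.* Let $\Sigma=\sum_i2/Y_{u_i}$. By (14) and Cauchy–Schwarz, $\liminf V/n\ge1/\Sigma$ whenever some $e_i\to0$ with $n$ fixed. Hence also $V/n\ge1/\Sigma$ at points where some $e_i=0$.

On the other hand, take $\tau=0$ and $e_i=Y_{u_i}/W(0)=O(1/n)$. This point lies in $\mathcal R$ for large $n$, and there

$$\frac Vn\le\frac{2W(0)+W(0)^2\Sigma}{(1+W(0)\Sigma)^2}<\frac1\Sigma.$$

By compactness the minimum is attained, and only at points with all $e_i>0$. By Step 3 these have $\lambda=0$, so all $x_i\ne0$. The filter then vanishes at no Fourier frequency, and $A(0,\hat h)=I$. □

## 4. Examples

For unrestricted filters the limit (13) depends on $k$ alone. It is the same for every $f$, $\sigma^2$, $m$ and $h^0$, and in Cases F and B. For $k=1$ it is $1-e^{-1}\approx0.632$. For $k=2$ it is

$$1-\int_2^\infty e^{-u}\Big(u-\frac u{u-1}\Big)du\approx0.810.$$

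It tends to 1 as $k\to\infty$, because $\sum1/\Gamma_i$ diverges almost surely.

Natural constraints on the filter need not remove the mass point. Take $d=1$, Case F, and the filter $(\theta,1-2\theta,\theta)$ with $0\le\theta\le\bar\theta$. If the true $\theta$ is 0, the data follow the periodic model of Wahba and Wang (1995). Here $H(\omega)=1-4\theta\sin^2(\omega/2)$, so the fraction of frequencies that can be removed is

$$\zeta=\frac2\pi\arccos\frac1{2\bar\theta^{1/2}}\quad\text{if }\bar\theta\ge\tfrac14,$$

and $\zeta=0$ otherwise. The $\Gamma_i$ with $\{i\}$ removable form a Poisson process of rate $\zeta$. Thus

$$p_c=1-\exp\{-\zeta\,[1-c/2]_+^2\}. \tag{16}$$

Table 1 lists values of (16). By Theorem 2, the column $c=0$ is the limiting mass at $\hat\lambda=0$. The customary charge of one degree of freedom for one parameter leaves a substantial probability of collapse, while a charge of two removes it.

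**Table 1.** Limiting probability of collapse, in percent

| Weights | Range of $\theta$ | $\zeta$ | $c=0$ | $c=1$ | $c=2$ |
|---|---|---|---|---|---|
| Central weight at least $1/2$ | $[0,1/4]$ | $0$ | 0 | 0 | 0 |
| Nonnegative and unimodal | $[0,1/3]$ | $1/3$ | 28.3 | 8.0 | 0 |
| Nonnegative | $[0,1/2]$ | $1/2$ | 39.3 | 11.8 | 0 |
| Unrestricted | $\mathbb R$ | $1$ | 63.2 | 22.1 | 0 |

These results concern the global minimum, under periodic boundary conditions and normal errors. The proof of Theorem 2 places the zeros of the interpolating filter within $o(1/n)$ of particular Fourier frequencies, so a coarse numerical search may miss that minimum. Under the assumptions of Theorem 1, a charge of $2k$ is always enough to make the probability of collapse tend to 0.
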